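# Optimal Control of Neutral Functional-Differential Inclusions with Nonsmooth Neutral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with endpoint constraints for nonconvex inclusions $\frac{d}{dt}[x-G(Kx,t)]\in F(Lx,t)$, where the memory operators $K$ and $L$ may combine incommensurate, variable, and distributed delays. The mapping $G$ is only Lipschitz continuous, subject to a restriction on short delays that is void if the delays in $K$ stay away from zero. The mapping $F$ is measurable in time, possibly unbounded, and Lipschitz-like near the optimal arc with an integrable modulus. For Lipschitzian costs we prove Euler-Lagrange and transversality conditions, together with the Weierstrass-Pontryagin condition over all velocities at which the data are Lipschitz-like. No relaxation stability is assumed. This extends a theorem of Mordukhovich and Wang on linear neutral operators with one constant delay. For nonsmooth $G$ the adjoint arc is a uniform limit of solutions to linear adjoint equations, and an example shows that it may solve none of them. For constant delays we obtain a finite-dimensional inclusion, convexified along the orbits of the delays. Already for one delay, this convex hull cannot be replaced by a smaller closed set built from the same first-order data.

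**Key words.** optimal control, neutral functional-differential inclusions, nonsmooth neutral operators, variational analysis, necessary optimality conditions

**AMS subject classification.** 49K21, 49J52, 49J53, 34K09, 34K40.

## 1 Introduction

The subject of this paper is the following problem (P) on the interval $I=[a,b]$:

$$\text{minimize}\quad J[x]:=\varphi(x(a),x(b))+\int_a^b f((Lx)(t),\dot z(t),t)\,dt \tag{1.1}$$

over bounded Borel arcs $x:[a-\Delta,b]\to\mathbb R^n$ such that $z(t):=x(t)-G((Kx)(t),t)$ is absolutely continuous on $I$ and

$$\frac{d}{dt}\big[x(t)-G((Kx)(t),t)\big]\in F((Lx)(t),t)\quad\text{a.e. }t\in I, \tag{1.2}$$

$$x(t)=c(t)\ \text{ for }t\in[a-\Delta,a),\qquad (x(a),x(b))\in\Omega. \tag{1.3}$$

The *memory operators*

$$(Kx)(t)=\int_{[a-\Delta,t]}K(t,ds)\,x(s),\qquad (Lx)(t)=\int_{[a-\Delta,t]}L(t,ds)\,x(s)$$

are given by matrix-valued measures. They cover distributed delays and any finite number of Borel delays $\Delta_j(t)$, with no monotonicity of $t-\Delta_j(t)$. The left-hand side of (1.2) is a nonlinear neutral operator in the *Hale form* [8].

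Mordukhovich and Wang [14] treated the case

$$G(w,t)=Aw,\qquad (Kx)(t)=x(t-\Delta),\qquad (Lx)(t)=(x(t),x(t-\Delta)). \tag{1.4}$$

Their main result [14, Theorem 6.1] is an Euler-Lagrange inclusion. It requires $F$ to be bounded, Lipschitzian, and a.e. continuous in time, and it requires (P) to be *stable with respect to relaxation*. It is expressed through normal cones enlarged by limits in the time variable. See also [15] and [13, Chapter 7] for differential-algebraic versions.

Among other results on neutral systems, Kent [11] obtained a maximum principle for smooth equations, Ortiz [16] applied decoupling to a neutral Bolza problem with one varying delay, and Mahmudov and Mastaliyeva [12] gave sufficient conditions for inclusions. Nonsmooth problems with memory but with no neutral term are studied in [6], in [1] (incommensurate constant delays), and in [2] (Volterra terms). Without delays, relaxation is known to be unnecessary [9, 18], a Lipschitz-like property near the optimal velocity suffices [5], and the Weierstrass condition extends to all regular velocities [10]. Commensurate constant delays can be eliminated by stacking pieces of the arc (see the discussion in [1]), which gives another route to that special case. This device does not apply to general $K$ and $L$.

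Our main result, Theorem 5.1, carries these three features of the nondelayed theory over to (P), under hypotheses (H1)–(H4) below and with a *nonsmooth* $G$. We know of no earlier necessary conditions for this class. In the case (1.4) it gives the conclusions of [14, Theorem 6.1] and the maximum condition with no relaxation stability, boundedness, or continuity in time, and with the basic normal cone in place of the enlarged one.

Nonsmoothness of $G$ changes the form of the adjoint system. One might expect a linear adjoint equation whose coefficient is a selection of the generalized Jacobian of $G$. That statement is *false* (Example 6.2), since the coefficient multiplies the derivative of the adjoint arc, and both may oscillate. The correct statement places the adjoint arc in the *closure* of the set of solutions to such equations. Pathwise state constraints and dependence of $F$ on delayed velocities are not considered here.

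The proof combines Ekeland's principle [7], decoupling and penalization by the distance function as in [4, 18, 10], and mollification as in Warga [19]. The penalty that confines the velocities is in the spirit of [5]. What is specific to the neutral setting is a single finite measure that dominates all adjoint arcs and so permits the passage to the limit for general kernels.

Section 2 constructs this measure, and Section 3 collects tools of generalized differentiation. Section 4 derives optimality conditions for approximating problems. Section 5 contains the main theorem and its corollaries, and Section 6 establishes its sharpness.

Throughout, $\mathbb B$ is the closed unit ball, $A^*$ is the transpose, $|A|$ is the operator norm, $\|\cdot\|$ is the supremum norm on $I$, and $s^+:=\max\{s,0\}$. The letter $C$ denotes varying constants.

## 2 Neutral operators and adjoint equations

Fix a feasible arc $\bar x$ of finite cost, with the corresponding function $\bar z$, and put
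$$\bar w:=K\bar x,\qquad \bar y:=L\bar x,\qquad \bar v:=\dot{\bar z},\qquad \bar e:=(\bar x(a),\bar x(b)).$$
We call $\bar x$ a *local minimizer* if $J[\bar x]\le J[x]$ for all feasible $x$ with $\|x-\bar x\|+\int_a^b|\dot z-\bar v|\,dt$ sufficiently small. The following *standing assumptions* involve positive numbers $\varepsilon,\ell,\ell_f$ and a positive integrable function $k$.

**(H1)** The tail $c$ is bounded and Borel. The functions $K(\cdot,S)$ and $L(\cdot,S)$ are Borel for each Borel set $S$. The variation measures $|K|(t,\cdot)$ and $|L|(t,\cdot)$ have uniformly bounded mass, and $K(a,\{a\})=K(b,\{b\})=0$.

**(H2)** $G$ is Borel, and $G(\cdot,t)$ is $\ell$-Lipschitz on $\bar w(t)+\varepsilon\mathbb B$ for every $t$. There are $\delta>0$ and $\kappa<1$ with $\ell\,|K|(t,I\cap(t-\delta,t])\le\kappa$ for all $t\in I$.

**(H3)** The set $\operatorname{gph}F(\cdot,t)$ is closed and depends measurably on $t$. For a.e. $t$ and all $y,y'\in\bar y(t)+\varepsilon\mathbb B$,
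$$F(y',t)\cap(\bar v(t)+\varepsilon k(t)\mathbb B)\subset F(y,t)+k(t)|y-y'|\mathbb B.$$

**(H4)** $\Omega$ is closed, and $\varphi$ is Lipschitz on $\bar e+\varepsilon\mathbb B$. The function $f$ is continuous in $(y,v)$ and measurable in $t$. For a.e. $t$ it satisfies
$$|f(y,v,t)-f(y',v',t)|\le\ell_f\big(k(t)|y-y'|+|v-v'|\big)$$
on $(\bar y(t)+\varepsilon\mathbb B)\times(\bar v(t)+\varepsilon k(t)\mathbb B)$.

The conditions on $K$ near the diagonal hold automatically if the delays in $K$ are bounded away from zero. Composing $G(\cdot,t)$ with the projection onto $\bar w(t)+\varepsilon\mathbb B$, we may and do assume that it is globally $\ell$-Lipschitz.

Let $\mathcal B$ be the space of bounded Borel functions $h:I\to\mathbb R^n$. When $K$ or $L$ is applied to $h\in\mathcal B$, the tail is taken to be zero. For scalar functions $g$ put
$$(Tg)(t):=\ell\int_I g(s)\,|K|(t,ds).$$
For $g(t)=\exp(\beta t)$, hypothesis (H2) gives $Tg\le(\kappa+C\exp(-\beta\delta))g$. Fix $\beta$ so large that this factor is less than one. Then
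$$C_0:=\sum_{j\ge0}\|T^j1\|<\infty .$$

**Lemma 2.1.** *Let $\widetilde G$ be Borel and $\ell$-Lipschitz in $w$, with $\widetilde G(\bar w(\cdot),\cdot)$ bounded. For each $z\in\mathcal B$ the equation $x=z+\widetilde G(Kx,\cdot)$ on $I$ has a unique bounded Borel solution with tail $c$. Every bounded Borel arc $x'$ with tail $c$ satisfies*
$$\|x-x'\|\le C_0\|x'-z-\widetilde G(Kx',\cdot)\|. \tag{2.1}$$

**Proof.** The right-hand side of the equation is a contraction in the norm $\sup_t\exp(-\beta t)|x(t)|$. To get (2.1), iterate the inequality $|x-x'|\le\|x'-z-\widetilde G(Kx',\cdot)\|+T|x-x'|$. △

Similarly, if $A(\cdot)$ is a Borel matrix function with $|A(t)|\le\ell$, then $h\mapsto h-AKh$ has on $\mathcal B$ the inverse $R_A=\sum_{j\geq0}(AK)^j$. One has $|R_A\zeta|\le\sum_jT^j|\zeta|$, and $R_A\zeta$ vanishes on $[a,t)$ whenever $\zeta$ does.

An *adjoint arc* is a function of the form $q(t)=-dq([t,b])$, $t\in I$, where $dq$ is a finite $\mathbb R^n$-valued Borel measure on $I$. Thus $q$ is left-continuous and of bounded variation. Its jumps are $[q](t):=dq(\{t\})=q(t+)-q(t)$, with $q(b+):=0$.

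Given $A$ as above, an integrable function $u$, and $\pi\in\mathbb R^n$, consider the *adjoint equation*
$$\int_I\langle h-AKh,dq\rangle=\int_a^b\langle u,Lh\rangle\,dt-\langle\pi,h(b)\rangle\quad\text{for all }h\in\mathcal B. \tag{2.2}$$
Taking $h$ supported at $b$ gives $q(b)=\pi$. Taking $h=\xi1_{[t,b]}$ gives the equivalent form
$$q(t)+\int_{[t,b]}K(s,[t,s])^*A(s)^*\,dq(s)=\pi-\int_t^bL(s,[t,s])^*u(s)\,ds. \tag{2.3}$$
The unique solution $q=q[A,u,\pi]$ is defined by
$$\int_I\langle\zeta,dq\rangle=\int_a^b\langle u,LR_A\zeta\rangle\,dt-\langle\pi,(R_A\zeta)(b)\rangle,\qquad\zeta\in\mathcal B, \tag{2.4}$$
where countable additivity follows by dominated convergence.

The substitution $h=R_A\zeta$ also solves (2.2) when its right-hand side is the integral of $h$ against any finite vector measure. If that right-hand side is bounded by $C_1\|h\|$, then
$$\|q\|\le C_0C_1. \tag{2.5}$$

By monotone convergence, the formula
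$$\mu(S):=g_S(b)+\int_a^bk(t)\int_Ig_S(s)\,|L|(t,ds)\,dt,\qquad g_S:=\sum_{j\ge0}T^j1_S,$$
defines a finite Borel measure on $I$. It does not depend on $A$, and it may have atoms and a singular continuous part.

**Lemma 2.2.** *Let $q=q[A,u,\pi]$ with $|u|\le C_1k$ and $|\pi|\le C_1$. Then $|dq|\le C_1\mu$ and*
$$|q(t)|\le C\Big(|\pi|+\int_t^b|u|\,ds\Big), \tag{2.6}$$
$$\|q-q[A',u',\pi']\|\le C\Big(C_1\int_I|A-A'|\,d\mu+\int_a^b|u-u'|\,dt+|\pi-\pi'|\Big), \tag{2.7}$$
*where $|A'|\le\ell$ and $C$ depends only on $K$, $L$, and $C_0$.*

**Proof.** For the first two claims, take $\zeta=\xi1_S$ and $\zeta=\xi1_{[t,b]}$ in (2.4). The difference in (2.7) solves (2.2) with the coefficient $A'$ and the right-hand side
$$\int_I\langle(A-A')Kh,dq\rangle+\int_a^b\langle u-u',Lh\rangle\,dt-\langle\pi-\pi',h(b)\rangle .$$
So (2.7) follows from (2.5). △

**Theorem 2.3.** *Let $q_i=q[A_i,u_i,\pi_i]$, where $|A_i|\le\ell$, $|u_i|\le C_1k$, and $|\pi_i|\le C_1$.*

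(i) *Along a subsequence, $q_i$ converges uniformly to an adjoint arc $p$ with $|dp|\le C_1\mu$, and $\int\langle h,dq_i\rangle\to\int\langle h,dp\rangle$ for all $h\in\mathcal B$.*

(ii) *Suppose that $q_i\to p$ uniformly. Let $\mathcal A(\cdot)$ be a Borel measurable compact-valued mapping with values in the ball of radius $\ell$, and let $E(\cdot)$ be measurable and closed-valued. Assume that the cluster points of $A_i(t)$ lie in $\mathcal A(t)$ for all $t$, and that those of $u_i(t)$ lie in $E(t)$ for a.e. $t$. Then $p$ is the uniform limit of arcs $q[\widehat A_i,\widehat u_i,p(b)]$, where $\widehat A_i$ and $\widehat u_i$ are selections of $\mathcal A$ and $E$.*

**Proof.** The densities $dq_i/d\mu$ are bounded in $L^\infty(\mu)$, so a subsequence converges weakly\*. This gives $p$, the convergence of the integrals, and pointwise convergence of $q_i$. The convergence is uniform because
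$$|q_i(t)-q_i(s)|\le C_1\big|\mu([t,b])-\mu([s,b])\big|$$
and the numbers $\mu([t,b])$ form a bounded set.

For (ii), let $\widehat A_i(t)\in\mathcal A(t)$ and $\widehat u_i(t)\in E(t)$ be measurably chosen nearest points to $A_i(t)$ and $u_i(t)$. Then $\widehat A_i-A_i\to0$ everywhere, $\widehat u_i-u_i\to0$ a.e., and $|\widehat u_i-u_i|\le2C_1k$. Apply (2.7) and dominated convergence. △

## 3 Tools of variational analysis

We write $\widehat N$ and $N$ for the Fréchet and the basic (limiting) normal cones, $\partial$ for the basic subdifferential, and $D^*$ for the coderivative [13, 17]. For a Lipschitz mapping $g$, the symbol $\overline\partial g(w)$ denotes Clarke's generalized Jacobian [3], that is, the convex hull of the limits of $\nabla g(w')$ as $w'\to w$. All these constructions are taken with $t$ fixed.

We use the following facts from [3, 13, 17].

- If a sum of Lipschitz functions $\phi_j$ has a local minimum over a closed set $\Omega$ at $e$, then $0\in\sum_j\partial\phi_j(e)+N(e;\Omega)$.
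- The normal cone, and the subdifferential, coderivative, and generalized Jacobian of Lipschitz data, have closed graphs.
- For a Lipschitz mapping $g$,
$$D^*g(w)(\pi)=\partial\langle\pi,g\rangle(w),\qquad \operatorname{co}D^*g(w)(\pi)=\{A^*\pi\mid A\in\overline\partial g(w)\}. \tag{3.1}$$
- Under (H3), every $(u,\pi)\in N((\bar y(t),\bar v(t));\operatorname{gph}F(\cdot,t))$ satisfies $|u|\le k(t)|\pi|$.

We also use the standard measurability and selection rules of [17, Chapter 14].

The first-order data of (P) along $\bar x$ are the sets
$$\mathcal A(t,\pi):=\big\{A\in\overline\partial G(\bar w(t),t)\ \big|\ A^*\pi\in D^*G(\bar w(t),t)(\pi)\big\},$$
$$E(t,\lambda,\pi):=\big\{u\ \big|\ (u,\pi)\in\lambda\,\partial f(\bar y(t),\bar v(t),t)+N((\bar y(t),\bar v(t));\operatorname{gph}F(\cdot,t))\big\}.$$
For fixed $t$ they have closed graphs in $\pi$ and in $(\lambda,\pi)$, respectively, where $\lambda\ge0$. The set $\mathcal A(t,\pi)$ is nonempty, and $\mathcal A(t,0)=\overline\partial G(\bar w(t),t)$. The mapping $t\mapsto E(t,\lambda,p(t))$ is measurable whenever $p$ is, and
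$$|u|\le k(t)(2\ell_f\lambda+|\pi|)\quad\text{for all }u\in E(t,\lambda,\pi). \tag{3.2}$$

For $\nu>0$, let $G_\nu(\cdot,t)$ be the convolution of $G(\cdot,t)$ with a standard mollifier supported in $\nu\mathbb B$. Put $G_0:=G$. Then $G_\nu$ is Borel and $\ell$-Lipschitz in $w$, we have $|G_\nu-G|\le\ell\nu$, and $\nabla G_\nu(\cdot,t)$ is Lipschitz uniformly in $t$ for $\nu>0$. Since $\nabla G_\nu$ is an average of nearby derivatives of $G$,
$$\operatorname{dist}\big(\nabla G_\nu(w,t);\overline\partial G(\bar w(t),t)\big)\to0\quad\text{as }\nu\downarrow0,\ w\to\bar w(t). \tag{3.3}$$

Also, $\nabla G_\nu(w,t)\to\nabla G(w,t)$ at points of differentiability. Hence $\overline\partial G(\bar w(t),t)$ is the intersection over $j\in\mathbb N$ of the closed convex hulls of the matrices $\nabla G_\nu(w,t)$ with rational $\nu,w$ satisfying $0<\nu<1/j$ and $|w-\bar w(t)|<1/j$. It is therefore Borel measurable in $t$. So is $\mathcal A(t,[p](t))$ for any adjoint arc $p$, since the two sets differ for only countably many $t$.

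Put $\rho(y,v,t):=\operatorname{dist}(v;F(y,t))$. Following [10], call $v\in F(\bar y(t),t)$ a *regular velocity* if $\rho(\cdot,\cdot,t)$ and $f(\cdot,\cdot,t)$ are Lipschitz around $(\bar y(t),v)$. For $\rho$ this is equivalent to the Lipschitz-like (Aubin) property of $F(\cdot,t)$ at that point. Denote the set of regular velocities by $V(t)$. If $F(\cdot,t)$ is Lipschitz near $\bar y(t)$ and $f(\cdot,\cdot,t)$ is locally Lipschitz, then $V(t)=F(\bar y(t),t)$.

For $M\in\mathbb N$ put $k_M:=k/M$. Let $V_M(t)$ consist of all $v\in F(\bar y(t),t)$ with the following two properties. First,
$$|v-\bar v(t)|+|f(\bar y(t),v,t)-f(\bar y(t),\bar v(t),t)|\le Mk(t).$$
Second, both functions $g=f$ and $g=\rho$ are finite and satisfy
$$|g(y',v',t)-g(y'',v'',t)|\le M\big(k(t)|y'-y''|+|v'-v''|\big) \tag{3.4}$$
on the open set $O(v,t):=\{(y',v')\mid |y'-\bar y(t)|<3/M,\ |v'-v|<3k_M(t)\}$.

**Lemma 3.1.** *The sets $V_M(t)$ are compact, measurable in $t$, and increase to $V(t)$. For all large $M$ one has $\bar v(t)\in V_M(t)$ a.e. Moreover,*
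$$\partial\rho(\bar y(t),\bar v(t),t)\subset N((\bar y(t),\bar v(t));\operatorname{gph}F(\cdot,t))\quad\text{a.e.} \tag{3.5}$$

**Proof.** Monotonicity and the formula for the union are immediate. Closedness holds because any two points of $O(v,t)$ belong to $O(v',t)$ for $v'$ near $v$.

Condition (3.4) for $f$ can be tested at rational points. For $\rho$ it is equivalent to the inequalities
$$\rho(y',v',t)\le|v'-v''|+Mk(t)|y'-y''|$$
for $(y',v')\in O(v,t)$ and $(y'',v'')\in\operatorname{gph}F(\cdot,t)$ with $|y''-\bar y(t)|<3/M$. Since $\rho(\cdot,\cdot,t)$ is lower semicontinuous, it suffices to test rational $(y',v')$ against a Castaing representation of the graph. Thus $V_M$ has a product measurable graph, and so it is Lebesgue measurable.

Now omit $t$. Let $y,y'\in\bar y+(\varepsilon/3)\mathbb B$ and $|v-\bar v|\le\varepsilon k/3$. By (H3), $\rho(y',v)\le2\varepsilon k/3$, so a point of $F(y')$ nearest to $v$ lies in $\bar v+\varepsilon k\mathbb B$. Applying (H3) again gives $\rho(y,v)\le\rho(y',v)+k|y-y'|$. Hence $\bar v\in V_M$ for $M\ge\max\{9/\varepsilon,\ell_f,1\}$.

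The inclusion (3.5) is well known, and we recall the argument. Let $(u,\pi)$ be a Fréchet subgradient of $\rho$ at $(y,v)$, and let $v'\in F(y)$ be nearest to $v$. For $(y'',v'')\in\operatorname{gph}F$ we have $\rho(y'',v''+v-v')\le\rho(y,v)$. Therefore $(u,\pi)\in\widehat N((y,v');\operatorname{gph}F)$. It remains to let $(y,v)\to(\bar y,\bar v)$. △

## 4 Necessary optimality conditions for approximating problems

In this section $\bar x$ is a local minimizer, and $M$ is fixed so that $\bar v(t)\in V_M(t)$ a.e. The constants $C$ may depend on $M$, but not on the parameters $\alpha$ and $\nu$ below. Choose $\gamma>0$ with
$$\gamma^2\Big(1+M^2\int_a^bk\,dt\Big)<1, \tag{4.1}$$
and put
$$Y(t):=\bar y(t)+\tfrac2M\mathbb B,\qquad Q(t):=V_M(t)+2k_M(t)\mathbb B,$$
$$\theta(v,t):=\gamma\big(\operatorname{dist}(v;V_M(t))-k_M(t)\big)^+ .$$

On $Y(t)\times Q(t)$ the functions $f$ and $\rho$ are $Mk(t)$-Lipschitz in $y$. They are also $2M(M+4)$-Lipschitz in $v$. Indeed, if $|v-v'|<k_M(t)$, then (3.4) applies. Otherwise we use that each function differs from its value at $(\bar y(t),\bar v(t))$ by at most $(M+4)k(t)$.

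Enumerate the atoms of $\mu$ in $(a,b]$, and let $Z_M$ consist of the first $M$ of them, or of all if there are fewer. Let $X$ be the set of collections $\omega=(\xi,e,(w_\tau)_{\tau\in Z_M},y,v)$, where

- $\xi\in\mathbb R^n$ and $e\in\Omega\cap(\bar e+\varepsilon\mathbb B)$;
- the $w_\tau$ are arbitrary vectors of the same dimension as $\bar w(\tau)$;
- $y$ and $v$ are measurable selections of $Y$ and $Q$.

The space $X$ is complete in the metric
$$d(\omega,\omega'):=|\xi-\xi'|+|e-e'|+\sum_\tau|w_\tau-w'_\tau|+\int_a^b\big(k|y-y'|+|v-v'|\big)dt .$$
It contains $\bar\omega:=(\bar z(a),\bar e,(\bar w(\tau)),\bar y,\bar v)$.

Given $\omega\in X$ and $\nu\ge0$, put $z(t):=\xi+\int_a^tv\,ds$. Let $x=x_\nu(\omega)$ be the arc with tail $c$ satisfying
$$x(t)=z(t)+G_\nu((Kx)(t),t)\ \ (t\notin Z_M),\qquad x(\tau)=z(\tau)+G(w_\tau,\tau)\ \ (\tau\in Z_M).$$
By Lemma 2.1 this arc is well defined, $x_0(\bar\omega)=\bar x$, and
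$$\|x_\nu(\omega)-x_\nu(\omega')\|\le Cd(\omega,\omega'),\qquad\|x_\nu(\omega)-x_0(\omega)\|\le C\nu. \tag{4.2}$$

For $\alpha>0$ define the Lipschitz functions
$$J_\alpha(\omega):=\varphi(e)+\int_a^bf(y,v,t)\,dt-J[\bar x]+\alpha^2,$$
$$D(\omega):=\int_a^b\rho(y,v,t)\,dt,\qquad\Theta(\omega):=\int_a^b\theta(v,t)\,dt .$$
With $x=x_\nu(\omega)$, define $\Phi_\nu(\omega)\ge0$ by
$$\Phi_\nu^2:=(J_\alpha^+)^2+D^2+\int_a^bk|Lx-y|^2dt+\sum_\tau|(Kx)(\tau)-w_\tau|^2+|(x(a),x(b))-e|^2 .$$
The function $\Phi_\nu$ is continuous on $X$, and $|\Phi_\nu-\Phi_0|\le C\nu$.

**Lemma 4.1.** *For each sufficiently small $\alpha>0$ there are $\nu\in(0,\alpha^2]$ and $\omega\in X$ such that $d(\omega,\bar\omega)\le2\alpha$, $0<\Phi_\nu(\omega)\le C\alpha^2$, and $\omega$ minimizes $\Phi_\nu+\Theta+2\alpha d(\cdot,\omega)$ over $X$.*

**Proof.** The nonnegative function $\Phi_0+\Theta$ equals $\alpha^2$ at $\bar\omega$. Ekeland's principle gives a point $\omega'$ with $d(\omega',\bar\omega)\le\alpha$ that minimizes $\Phi_0+\Theta+\alpha d(\cdot,\omega')$.

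If $\Phi_0(\omega')=0$, then $x_0(\omega')$ is feasible for (P), has cost at most $J[\bar x]-\alpha^2$, and is $C\alpha$-close to $\bar x$ in the sense of the definition of a local minimizer. Thus $\Phi_0(\omega')>0$ for small $\alpha$.

The point $\omega'$ minimizes $\Phi_\nu+\Theta+\alpha d(\cdot,\omega')$ up to an error $2C\nu$. A second application of Ekeland's principle gives $\omega$ with $d(\omega,\omega')\le2C\nu/\alpha$ that minimizes
$$\Phi_\nu+\Theta+\alpha d(\cdot,\omega')+\alpha d(\cdot,\omega).$$
By the triangle inequality, $\omega$ also minimizes $\Phi_\nu+\Theta+2\alpha d(\cdot,\omega)$. For small $\nu$ we have $\Phi_\nu(\omega)>0$ and $d(\omega,\bar\omega)\le2\alpha$. Comparison with $\bar\omega$ gives $\Phi_\nu(\omega)\le C\alpha^2$. △

For these $\nu$ and $\omega$ write $\Phi:=\Phi_\nu(\omega)$ and $x:=x_\nu(\omega)$. Introduce the multipliers
$$\lambda:=\frac{J_\alpha^+(\omega)}\Phi,\qquad\sigma:=\frac{D(\omega)}\Phi,\qquad u:=\frac{k(Lx-y)}\Phi,$$
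$$\chi_\tau:=\frac{(Kx)(\tau)-w_\tau}\Phi,\qquad\beta=(\beta_a,\beta_b):=\frac{(x(a),x(b))-e}\Phi .$$
They satisfy
$$\lambda^2+\sigma^2+\int_a^b\frac{|u|^2}k\,dt+\sum_\tau|\chi_\tau|^2+|\beta|^2=1. \tag{4.3}$$

Put $A^0(t):=\nabla G_\nu((Kx)(t),t)$ for $t\notin Z_M$, and $A^0:=0$ on $Z_M$. Let $p$ be the adjoint arc determined by
$$\int_I\langle h-A^0Kh,dp\rangle=\int_a^b\langle u,Lh\rangle\,dt+\sum_\tau\langle\chi_\tau,(Kh)(\tau)\rangle+\langle\beta_b,h(b)\rangle,\quad h\in\mathcal B. \tag{4.4}$$
In particular, $p(b)=-\beta_b$. Finally, put
$$\begin{aligned}\Lambda(y',v',t):={}&\lambda f(y',v',t)+\sigma\rho(y',v',t)+\theta(v',t)-\langle u(t),y'\rangle-\langle p(t),v'\rangle\\&+\Phi^{-1}k(t)|y'-y(t)|^2+3\alpha\big(k(t)|y'-y(t)|+|v'-v(t)|\big).\end{aligned}$$

**Theorem 4.2.** *For all sufficiently small $\alpha$ the following hold.*

(a) $|p(a)-\beta_a|\le3\alpha$ *and* $\beta\in\lambda\partial\varphi(e)+N(e;\Omega)+3\alpha\mathbb B$.

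(b) $\chi_\tau\in D^*G(w_\tau,\tau)([p](\tau))+3\alpha\mathbb B$ *for* $\tau\in Z_M$.

(c) *For a.e. $t$, the pair $(y(t),v(t))$ minimizes $\Lambda(\cdot,\cdot,t)$ over $Y(t)\times Q(t)$.*

(d) $|u(t)|\le k(t)(M(\lambda+\sigma)+3\alpha)$ *and* $|y(t)-\bar y(t)|\le C\alpha$ *a.e.*

*Furthermore, $\liminf_{\alpha\downarrow0}(\lambda+\|p\|)>0$.*

**Proof.** Take $\widetilde\omega\in X$, and put $d:=d(\widetilde\omega,\omega)$, $h:=x_\nu(\widetilde\omega)-x$, and $\zeta:=\widetilde z-z$. The constants in the terms $O(d^2)$ below may depend on $\alpha$, $\nu$, and $\omega$.

We have $\Phi_\nu(\widetilde\omega)-\Phi\le(\Phi_\nu(\widetilde\omega)^2-\Phi^2)/(2\Phi)$. Expand the squares, using (4.2) and the inequality $(\tilde s^+)^2\le(s^+)^2+2s^+(\tilde s-s)+(\tilde s-s)^2$. This gives
$$\begin{aligned}\Phi_\nu(\widetilde\omega)-\Phi\le{}&\lambda\big(J_\alpha(\widetilde\omega)-J_\alpha(\omega)\big)+\sigma\big(D(\widetilde\omega)-D(\omega)\big)\\&+\int_a^b\Big(\langle u,Lh-(\widetilde y-y)\rangle+\frac k\Phi|\widetilde y-y|^2\Big)dt\\&+\sum_\tau\langle\chi_\tau,(Kh)(\tau)-(\widetilde w_\tau-w_\tau)\rangle\\&+\langle\beta,(h(a),h(b))-(\widetilde e-e)\rangle+O(d^2).\end{aligned}$$

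Here $h(a)=\widetilde\xi-\xi$ by (H1). Put $\delta G_\tau:=G(\widetilde w_\tau,\tau)-G(w_\tau,\tau)$. Since $\nabla G_\nu$ is Lipschitz, we have uniformly on $I$
$$h-A^0Kh=\zeta+\sum_\tau\delta G_\tau1_{\{\tau\}}+O(d^2).$$
By Fubini's theorem, the left-hand side of (4.4) therefore equals
$$-\langle p(a),\widetilde\xi-\xi\rangle-\int_a^b\langle p,\widetilde v-v\rangle\,dt+\sum_\tau\langle[p](\tau),\delta G_\tau\rangle+O(d^2).$$

For small $d$ the remainders are at most $\alpha d$. The minimality in Lemma 4.1 now yields
$$\begin{aligned}0\le{}&\langle\beta_a-p(a),\widetilde\xi-\xi\rangle+3\alpha|\widetilde\xi-\xi|\\&+\lambda(\varphi(\widetilde e)-\varphi(e))-\langle\beta,\widetilde e-e\rangle+3\alpha|\widetilde e-e|\\&+\sum_\tau\big(\langle[p](\tau),\delta G_\tau\rangle-\langle\chi_\tau,\widetilde w_\tau-w_\tau\rangle+3\alpha|\widetilde w_\tau-w_\tau|\big)\\&+\int_a^b\big(\Lambda(\widetilde y,\widetilde v,t)-\Lambda(y,v,t)\big)dt .\end{aligned} \tag{4.5}$$
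Varying $\xi$, $e$, and $w_\tau$ separately gives (a) and (b).

To prove (c), take a Castaing representation of $Y\times Q$. Suppose that one of its members gives a smaller value of $\Lambda$ on a set of positive measure. Switching to that member on a subset of small positive measure contradicts (4.5). So (c) follows from the continuity of $\Lambda(\cdot,\cdot,t)$.

By (4.2), $\|Lx-\bar y\|\le C\alpha$, so $(Lx)(t)\in Y(t)$ for small $\alpha$. In (c) we may therefore move $y(t)$ slightly toward $(Lx)(t)$, which is the direction of $u(t)$. This gives the first estimate in (d). The second follows from $|y-Lx|=\Phi|u|/k\le C\alpha^2$.

It remains to prove the last assertion. Suppose that
$$\eta:=M\lambda+\|p\|+3\alpha\to0$$
along a sequence $\alpha\downarrow0$. We claim that eventually
$$\sigma\le\eta+\gamma. \tag{4.6}$$

Assume $\sigma>0$. Then there is a point $t$ at which (c) and (d) hold and $\rho(y(t),v(t),t)>0$. Fix it and omit it from the notation. Let $v_0\in V_M$ be nearest to $v$, so that $|v-v_0|\le2k_M$. By (3.4) and (d), for small $\alpha$ we have
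$$\rho(y,v_0)\le Mk|y-\bar y|\le k_M.$$
Choose $v_1\in F(y)$ with $|v_1-v_0|\le k_M$. Then $v_1\in Q$ and $\theta(v_1)=\rho(y,v_1)=0$. Comparing $(y,v)$ with $(y,v_1)$ in (c) gives
$$\theta(v)\le\eta|v-v_1|\le3\eta k_M<\gamma k_M$$
as soon as $3\eta<\gamma$. Consequently $|v-v_0|<2k_M$, so $v$ is an interior point of $Q$.

Now move $v$ a small distance $s$ toward a nearest point of $F(y)$. The term $\sigma\rho$ decreases by $\sigma s$, while the other terms of $\Lambda$ increase by at most $(\eta+\gamma)s$. This proves (4.6).

By (a) and (b), $\beta\to0$ and $\chi_\tau\to0$. Passing to the limit in (4.3), with the help of (d) and (4.6), gives $1\le\gamma^2(1+M^2\int_a^bk\,dt)$. This contradicts (4.1). △

## 5 Optimality conditions for functional-differential inclusions

Given $\lambda\ge0$ and an adjoint arc $p$, let $\mathcal P(\lambda,p)$ be the set of solutions $q[A,u,p(b)]$ to the linear equation (2.3), where $A$ is Borel, $u$ is measurable, and
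$$A(t)\in\mathcal A(t,[p](t))\ \text{ for all }t\in I,\qquad u(t)\in E(t,\lambda,p(t))\ \text{ a.e.} \tag{5.1}$$
Thus $A$ is a selection of the generalized Jacobian of $G$ that agrees with the coderivative at the jumps of $p$. No convex hull is taken in the condition on $u$.

**Theorem 5.1.** *Let $\bar x$ be a local minimizer for (P) under (H1)–(H4). Then there are $\lambda\ge0$ and an adjoint arc $p$ satisfying the nontriviality and transversality conditions*
$$\lambda+|p(b)|=1, \tag{5.2}$$
$$(p(a),-p(b))\in\lambda\partial\varphi(\bar x(a),\bar x(b))+N((\bar x(a),\bar x(b));\Omega), \tag{5.3}$$
*the Euler-Lagrange condition*
$$p\in\operatorname{cl}\mathcal P(\lambda,p),\quad\text{with the closure taken in the uniform norm}, \tag{5.4}$$
*and, for a.e. $t\in I$, the Weierstrass-Pontryagin condition*
$$\langle p(t),v\rangle-\lambda f(\bar y(t),v,t)\le\langle p(t),\bar v(t)\rangle-\lambda f(\bar y(t),\bar v(t),t)\quad\text{for all }v\in\operatorname{cl}V(t). \tag{5.5}$$

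**Proof.** First fix a large $M$. Take a sequence $\alpha_i\downarrow0$, and mark the objects of Section 4 by the index $i$.

Put $A_i:=A_i^0$ off $Z_M$. For $\tau\in Z_M$, Theorem 4.2(b) and (3.1) provide $A_i(\tau)\in\overline\partial G(w_{\tau,i},\tau)$ such that
$$A_i(\tau)^*[p_i](\tau)\in D^*G(w_{\tau,i},\tau)([p_i](\tau)),\qquad|\chi_{\tau,i}-A_i(\tau)^*[p_i](\tau)|\le3\alpha_i .$$
By (4.4), $p_i$ satisfies (2.2) with the data $(A_i,u_i,p_i(b))$ up to an error bounded by $C\alpha_i\|h\|$. Hence (2.5) gives
$$\|p_i-q[A_i,u_i,p_i(b)]\|\le C\alpha_i .$$

By Theorems 2.3(i) and 4.2, along a subsequence we have $\lambda_i\to\lambda$, $\sigma_i\to\sigma$, and $p_i\to p$ uniformly, with $(\lambda,p)\neq0$. We may also assume that $(y_i(t),v_i(t))\to(\bar y(t),\bar v(t))$ a.e. Theorem 4.2(a) then gives (5.3).

Next, compare $(y_i(t),v_i(t))$ with $(y_i(t),v)$ in Theorem 4.2(c), where $v\in V_M(t)$. In the limit the terms with $\rho$ and $\theta$ vanish. This gives the inequality in (5.5) for all $v\in V_M(t)$.

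For a.e. $t$ and all large $i$, the pair $(y_i(t),v_i(t))$ is interior to $Y(t)\times Q(t)$, and $\theta(\cdot,t)$ vanishes near $v_i(t)$. Theorem 4.2(c) therefore implies
$$(u_i(t),p_i(t))\in\lambda_i\partial f(y_i(t),v_i(t),t)+\sigma_i\partial\rho(y_i(t),v_i(t),t)+3\alpha_i(k(t)\mathbb B\times\mathbb B).$$
By (3.5), every cluster point of $u_i(t)$ belongs to $E(t,\lambda,p(t))$. The cluster points of $A_i(t)$ belong to $\overline\partial G(\bar w(t),t)$ for $t\notin Z_M$, by (3.3). For $t\in Z_M$ they belong to $\mathcal A(t,[p](t))$, since $[p_i](t)\to[p](t)$.

Define $\mathcal P_M(\lambda,p)$ as $\mathcal P(\lambda,p)$, but require only $A(t)\in\overline\partial G(\bar w(t),t)$ for $t\notin Z_M$. Theorem 2.3(ii) shows that $p\in\operatorname{cl}\mathcal P_M(\lambda,p)$. From (2.6) and (3.2) we then obtain
$$|p(t)|\le C\Big(\lambda+|p(b)|+\int_t^bk|p|\,ds\Big),$$
with $C$ *independent of $M$*. Gronwall's lemma gives $\|p\|\le C(\lambda+|p(b)|)$. Thus $\lambda+|p(b)|>0$. All the conditions are invariant under positive scaling of $(\lambda,p)$, so we may impose (5.2). Denote the resulting pair by $(\lambda_M,p_M)$.

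Now let $M\to\infty$. Choose
$$q_M=q[A_M,u_M,p_M(b)]\in\mathcal P_M(\lambda_M,p_M)\quad\text{with}\quad\|q_M-p_M\|\le1/M.$$
By (3.2), $|u_M|\le Ck$ uniformly in $M$. Along a subsequence, $\lambda_M\to\lambda$, and both $q_M$ and $p_M$ converge uniformly to an adjoint arc $p$ with $|dp|\le C\mu$.

Conditions (5.2) and (5.3) persist in the limit. The inequality in (5.5) holds on $\bigcup_MV_M(t)=V(t)$, and by continuity it holds on the closure.

The cluster points of $u_M(t)$ belong to $E(t,\lambda,p(t))$, because this mapping has closed graph. Those of $A_M(t)$ belong to $\mathcal A(t,[p](t))$ for each $t\in(a,b]$. Indeed, if $t$ is an atom of $\mu$, then $t\in Z_M$ for large $M$, and otherwise $[p](t)=0$. The value $A_M(a)$ does not affect (2.2), so it may be chosen in $\mathcal A(a,[p](a))$. Theorem 2.3(ii) now gives (5.4). △

When $G$ is smooth along the optimal arc, the closure in (5.4) produces only the usual partial convexification.

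**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $G(\cdot,t)$ is strictly differentiable at $\bar w(t)$ for all but countably many $t$. Then $p$ itself solves (2.3), with $\pi=p(b)$, a Borel selection $A(t)\in\mathcal A(t,[p](t))$, and*
$$u(t)\in\operatorname{co}E(t,\lambda,p(t))\quad\text{a.e.}$$

**Proof.** Take $q[A_i,u_i,p(b)]\to p$ with (5.1). The generalized Jacobian is a singleton outside a countable set. So a diagonal subsequence satisfies $A_i(t)\to A(t)$ for all $t$. By (3.2), we may also assume that $u_i\to u$ weakly in $L^1$. Mazur's theorem gives $u(t)\in\operatorname{co}E(t,\lambda,p(t))$ a.e.

By (2.7), $q[A,u_i,p(b)]\to p$. By (2.4), the same sequence converges pointwise to $q[A,u,p(b)]$. △

We next return to the problem of [14], where (H2) holds automatically.

**Corollary 5.3.** *Consider the case (1.4), with $\Delta>0$ and $f$ independent of $v$. Let $\bar x$ be a local minimizer under (H1), (H3), and (H4). Then there are $\lambda\ge0$ and piecewise continuous functions $p_0:[a,b+\Delta]\to\mathbb R^n$ and $p_1:[a-\Delta,b]\to\mathbb R^n$ with the following properties:*

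- *$p_0=0$ on $(b,b+\Delta]$, $p_1=0$ on $(b-\Delta,b]$, and $\lambda+|p_0(b)|=1$;*
- *$p:=p_0+p_1$ satisfies (5.3);*
- *the two differences in brackets below are absolutely continuous on $I$, and for a.e. $t$*
$$\Big(\frac d{dt}[p_0(t)-A^*p_0(t+\Delta)],\ \frac d{dt}[p_1(t-\Delta)-A^*p_1(t)]\Big)\in\operatorname{co}E(t,\lambda,p(t)).$$

*If, in addition, $F(\cdot,t)$ is Lipschitz near $\bar y(t)$ for a.e. $t$, then*
$$\langle p(t),\bar v(t)\rangle=\max\{\langle p(t),v\rangle\mid v\in F(\bar x(t),\bar x(t-\Delta),t)\}\quad\text{a.e.}$$

**Proof.** Take $p$ and $u=(u^0,u^1)$ from Corollary 5.2, and extend them by zero beyond $b$. Equation (2.3) reads
$$p(t)-A^*p(t+\Delta)=p(b)-\int_t^bu^0\,ds-\int_t^bu^1(s+\Delta)\,ds .$$
Starting from the required zero values, define backward for $t\in I$
$$p_0(t):=A^*p_0(t+\Delta)+p(b)-\int_t^bu^0\,ds,\qquad p_1(t-\Delta):=A^*p_1(t)-\int_t^bu^1\,ds .$$
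With $p_1$ extended by zero beyond $b$, the sum $p_0+p_1$ satisfies the same recursion as $p$. Hence the two coincide on $I$. The assertions now follow from Corollary 5.2 and (5.5). △

The hypotheses of [14, Theorem 6.1] imply ours, after $f$ is redefined outside a tube around $\bar x$ if necessary. The basic constructions in $E$ are contained in the extended ones used there. So Corollary 5.3 contains that theorem.

Here we use the convention, mentioned in [14], that arcs may jump at the points $a+j\Delta$. For a continuous tail and $a+\Delta\le b$, continuity on $I$ amounts to the constraint $A(x(a)-c(a-))=0$, which can be included in $\Omega$.

For constant delays, commensurate or not, (5.4) yields a finite-dimensional condition even when $G$ is nonsmooth. Let $0=\Delta_0<\Delta_1<\dots<\Delta_m\le\Delta$ and
$$(Kx)(t)=(x(t-\Delta_j))_{j=1}^m,\qquad(Lx)(t)=(x(t-\Delta_j))_{j=0}^m .$$
Let $\Gamma$ be the set of combinations of the delays with nonnegative integer coefficients. Each *forward orbit* $I(t):=(t+\Gamma)\cap I$ is finite.

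Denote by $\mathcal R(t)$ the set of collections $(r_s)_{s\in I(t)}$ that solve the system
$$r_s=\sum_{j=0}^mu^j_{s+\Delta_j}+\sum_{j=1}^m\chi^j_{s+\Delta_j},\qquad u_s\in E(s,\lambda,p(s)),\quad\chi_s\in D^*G(\bar w(s),s)(r_s). \tag{5.6}$$
Superscripts indicate the blocks corresponding to the delays, and terms with time index beyond $b$ are zero. The system is triangular, so $\mathcal R(t)$ is compact for a.e. $t$.

**Corollary 5.4.** *For constant delays, the arc $p$ in Theorem 5.1 is the sum of an absolutely continuous function and a step function with jumps in the finite set $Z:=(b-\Gamma)\cap I$. It satisfies*
$$(\dot p(s))_{s\in I(t)}\in\operatorname{co}\mathcal R(t)\quad\text{for a.e. }t\in I. \tag{5.7}$$
*Moreover, there are $\chi(s)\in D^*G(\bar w(s),s)([p](s))$ such that $[p](t)=\sum_{j=1}^m\chi^j(t+\Delta_j)$ for $a\le t<b$.*

**Proof.** Here $\mu$ is the sum of an absolutely continuous measure and of atoms in $Z$. This gives the first assertion. For $q=q[A,u,p(b)]\in\mathcal P(\lambda,p)$, equation (2.2) splits into
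$$\dot q(t)=\sum_{j=0}^mu^j(t+\Delta_j)+\sum_{j=1}^m(A^*\dot q)^j(t+\Delta_j)\quad\text{a.e.}, \tag{5.8}$$
$$[q](t)=\sum_{j=1}^m(A^*[q])^j(t+\Delta_j),\quad a\le t<b. \tag{5.9}$$

Fix $t$ such that (5.1) and (5.8) hold on $I(t)$. Going through $I(t)$ in decreasing order, we construct a random solution of (5.6) that takes finitely many values. Put $u_s:=u(s)$, and compute $r_s$ from (5.6). Given the preceding choices, select $\chi_s\in D^*G(\bar w(s),s)(r_s)$ at random with mean $A(s)^*r_s$. This is possible by (3.1).

The expectations of the $r_s$ satisfy the recursion (5.8), so they equal $\dot q(s)$. Thus $(\dot q(s))_{s\in I(t)}\in\operatorname{co}\mathcal R(t)$.

Now take $q_i\in\mathcal P(\lambda,p)$ converging to $p$. By Theorem 2.3(i), $\dot q_i\to\dot p$ weakly in $L^1$ along a subsequence. By Mazur's theorem, some convex combinations of these derivatives converge to $\dot p$ a.e. They then converge on all of $I(t)$ for a.e. $t$, which proves (5.7).

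Finally, pass to a subsequence along which $A_i(s)\to A(s)$ for all $s\in Z$. Put $\chi(s):=A(s)^*[p](s)$ on $Z$ and $\chi:=0$ elsewhere, and take the limit in (5.9). △

## 6 Sharpness of the Euler-Lagrange condition

We show that the closure in (5.4) is needed and that the convex hull in (5.7) cannot be reduced. This is so already for one delay, with $F$ constant and $f$ smooth and convex.

Take vectors $g_0,\dots,g_m\in\mathbb R^n$ and $1$-periodic $C^1$ functions $B_1,\dots,B_m:\mathbb R\to\mathbb R^{n\times n}$. Define
$$r_m(\tau):=g_m,\qquad r_j(\tau):=g_j+B_{j+1}(\tau)^*r_{j+1}(\tau),\qquad\bar r_j:=\int_0^1r_j(\tau)\,d\tau .$$
Let $\bar p$ be the continuous function on $[0,m+1]$ with $\bar p(m+1)=0$ and $\dot{\bar p}=\bar r_j$ on $(j,j+1)$.

**Theorem 6.1.** *There is a problem (P) on $[0,m+1]$, with $(Kx)(t)=x(t-1)$ and $(Lx)(t)=x(t)$, that has the following properties.*

(i) *The arc $\bar x=0$ is a global minimizer, and (H1)–(H4) hold. The mapping $F$ is a constant ball, and $f$ is convex and $C^1$ in $(y,v)$.*

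(ii) *For $t\in(j,j+1)$ one has $\nabla_yf(0,0,t)=g_j$ and, if $j\ge1$, $\overline\partial G(0,t)=\operatorname{co}B_j(\mathbb R)$.*

(iii) *Each of (5.4) and (5.5), together with (5.2), forces $\lambda=1$ and $p=\bar p$ on $(0,m+1]$.*

**Proof.** Put $\vartheta(s):=\sqrt{\ln(1/s)}$ for $0<s\le1/\mathrm e$, and $\vartheta(s):=1$ for larger $s$. Let $\psi(s):=s/\vartheta(s)$ on $(0,1/\mathrm e]$, let $\psi(0):=0$, and continue $\psi$ along its tangent beyond $1/\mathrm e$. On $(0,1/\mathrm e)$ we have $\psi'=\vartheta^{-1}+\frac12\vartheta^{-3}$. So $\psi$ is convex and $C^1$, with $\psi'(0)=0$.

Define
$$G(w,t):=B_j\big((t-j)\vartheta(|w|)\big)w\quad\text{for }t\in[j,j+1),\ 1\le j\le m,\ w\ne0,$$
and $G:=0$ otherwise. Since $s|\vartheta'(s)|\le1/(2\vartheta(s))$, the mapping $G(\cdot,t)$ is uniformly Lipschitz, and
$$\nabla G(w,t)-B_j\big((t-j)\vartheta(|w|)\big)\to0\quad\text{as }w\to0 .$$
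This gives the formula for $\overline\partial G(0,t)$.

Let $b_0\geq1$ be a bound for all $|B_j|$, and put $C_1:=(m+1)\sum_{j=0}^mb_0^j$. Take $c=0$, $\varphi=0$, $\Omega=\{0\}\times\mathbb R^n$, $F\equiv(\mathrm eC_1)^{-1}\mathbb B$, and
$$f(y,v,t):=\langle g_j,y\rangle+\langle\bar p(t),v\rangle+C_2\psi(C_1|v|),\qquad t\in[j,j+1),$$
where $C_2>0$ is chosen below. Then (ii) and (H1)–(H4) hold.

Since $\bar v=0$ is interior to $F$ and $\nabla_vf(0,0,t)=\bar p(t)$, each of (5.4) and (5.5) gives $p=\lambda\bar p$ a.e. Left-continuity and (5.2) imply (iii).

It remains to prove optimality. Let $x\ne0$ be feasible, and put
$$s_0:=\frac{C_1}{m+1}\int_0^{m+1}|\dot z|\,dt,\qquad\vartheta_0:=\vartheta(s_0).$$
Then $z(0)=0$ and $0<s_0\le1/\mathrm e$. Each of $\|x\|$, $\|z\|$, and $\int|\dot z|\,dt$ is at most $s_0$. For $0<|w|\le s_0$,
$$0\le|w|\big(\vartheta(|w|)-\vartheta_0\big)\le\frac{|w|\ln(s_0/|w|)}{2\vartheta_0}\le\psi(s_0).$$
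Hence, for $0\le s<1$, we have $x(s)=z(s)$ and
$$x(j+s)-B_j(s\vartheta_0)x(j-1+s)=z(j+s)+O(\psi(s_0)),\qquad1\le j\le m,$$
with constants independent of $x$ and $C_2$. Multiplying by $r_j(s\vartheta_0)$ and summing over $j=0,\dots,m$, we get
$$\sum_{j=0}^m\langle g_j,x(j+s)\rangle=\sum_{j=0}^m\langle r_j(s\vartheta_0),z(j+s)\rangle+O(\psi(s_0)).$$

By periodicity, the function $s\mapsto r_j(s\vartheta_0)-\bar r_j$ has a primitive of size $O(1/\vartheta_0)$. Integration by parts thus shows that replacing $r_j(s\vartheta_0)$ by $\bar r_j$ changes the integral over $s\in[0,1]$ by $O(s_0/\vartheta_0)=O(\psi(s_0))$. Therefore
$$\sum_{j=0}^m\int_j^{j+1}\langle g_j,x\rangle\,dt=\int_0^{m+1}\langle\dot{\bar p},z\rangle\,dt+O(\psi(s_0))=-\int_0^{m+1}\langle\bar p,\dot z\rangle\,dt+O(\psi(s_0)).$$

Jensen's inequality gives $\int_0^{m+1}\psi(C_1|\dot z|)\,dt\ge(m+1)\psi(s_0)$. So
$$J[x]\ge(C_2(m+1)-C)\psi(s_0)\ge0=J[0]$$
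once $C_2$ is large enough. △

**Example 6.2.** Take $n=1$, $m=2$, $B_1(\tau)=B_2(\tau)=\sin2\pi\tau$, and $(g_0,g_1,g_2)=(0,0,1)$. Then $r_2=1$, $r_1=\sin2\pi\tau$, and $r_0=\sin^22\pi\tau$. Hence
$$(\dot p(t),\dot p(t+1),\dot p(t+2))=(\tfrac12,0,1),\qquad0<t<1 .$$
Suppose that $p$ solved (2.3) with $u(t)\in\operatorname{co}E(t,\lambda,p(t))$. Then (5.8) would give
$$\tfrac12=\dot p(t)=A(t+1)\dot p(t+1)=0\quad\text{for a.e. }t\in(0,1).$$
Thus the linear adjoint equation fails for *every* coefficient $A$, whichever generalized derivative of $G$ it is taken from.

**Remark 6.3.** Fix the vectors $g_j$ and convex polytopes of matrices $\mathcal A_1,\dots,\mathcal A_m$. Consider the problems of Theorem 6.1 with $\operatorname{co}B_j(\mathbb R)=\mathcal A_j$. Let $\mathcal C$ be the convex hull of the solutions to
$$r_m=g_m,\qquad r_j=g_j+A_{j+1}^*r_{j+1},\qquad A_j\in\mathcal A_j .$$
By (3.1) and the random construction in the proof of Corollary 5.4, $\operatorname{co}\mathcal R(t)=\mathcal C$ for $0<t<1$.

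Take any point of $\mathcal C$, written as a convex combination of solutions corresponding to finitely many tuples $(A_1,\dots,A_m)$. Choose a smooth loop $(B_1,\dots,B_m)$ in $\mathcal A_1\times\dots\times\mathcal A_m$ that rests at these tuples for almost the prescribed fractions of the period and visits all vertices in the remaining time. Then $(\bar r_0,\dots,\bar r_m)$ is as close to the given point as we wish.

The forced values of $(\dot p(t+j))_{j=0}^m$ are therefore dense in $\mathcal C$. Consequently, no proper closed subset of $\mathcal C$ that depends only on the data $g_j$ and $\mathcal A_j$ can replace the right-hand side of (5.7).

## References

[1] A. BOCCIA and R. B. VINTER, *The maximum principle for optimal control problems with time delays*, SIAM J. Control Optim., 55 (2017), pp. 2905–2935; preliminary version, arXiv:1612.08393.

[2] A. BOUACH, T. HADDAD and B. S. MORDUKHOVICH, *Discrete approximations and optimality conditions for integro-differential inclusions*, arXiv:2408.02856.

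[3] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] F. H. CLARKE, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl., 172 (1993), pp. 92–105.

[5] F. H. CLARKE, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[6] F. H. CLARKE and P. R. WOLENSKI, *Necessary conditions for functional differential inclusions*, Appl. Math. Optim., 34 (1996).

[7] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[8] J. HALE, *Theory of Functional Differential Equations*, Springer-Verlag, New York, 1977.

[9] A. D. IOFFE, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[10] A. D. IOFFE, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl., 182 (2019), pp. 285–309.

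[11] G. A. KENT, *A maximum principle for optimal control problems with neutral functional differential systems*, Bull. Amer. Math. Soc., 77 (1971), pp. 565–570.

[12] E. N. MAHMUDOV and D. MASTALIYEVA, *Optimization of neutral functional-differential inclusions*, J. Dyn. Control Syst., 21 (2015), pp. 25–46.

[13] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation, I and II*, Springer-Verlag, Berlin, 2006.

[14] B. S. MORDUKHOVICH and L. WANG, *Optimal control of neutral functional-differential inclusions*, Research Report 2003, no. 1, Department of Mathematics, Wayne State University; journal version in SIAM J. Control Optim., 43 (2004), pp. 111–136. Theorem numbers refer to the report.

[15] B. S. MORDUKHOVICH and L. WANG, *Optimal control of delay systems with differential and algebraic dynamic constraints*, ESAIM Control Optim. Calc. Var., 11 (2005), pp. 285–309.

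[16] N. ORTIZ, *Necessary conditions for the neutral problem of Bolza with continuously varying time delay*, J. Math. Anal. Appl., 305 (2005), pp. 513–527.

[17] R. T. ROCKAFELLAR and R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[18] R. B. VINTER, *Optimal Control*, Birkhäuser, Boston, 2000.

[19] J. WARGA, *Necessary conditions without differentiability assumptions in optimal control*, J. Differential Equations, 18 (1975), pp. 41–62.
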